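# One Marked Node Suffices: A Counting Proof for Random Regular Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Message-passing networks cannot tell two regular graphs of the same size and degree apart, but marking a node usually changes this. Theorem 1 of Kong et al. [1], which motivates their model MAG-GNN, says that for two random regular graphs, some marked copy of the first is embedded differently from every marked copy of the second. The existing proof rests on a layer-by-layer analysis of breadth-first search. We replace that analysis with one count. Equal embeddings force the second graph to have an equitable coloring with prescribed parameters, and counting in the configuration model shows that very few graphs have one. The only result on random graphs that we import is the probability that a random pairing is simple. The proof covers every choice of marked node or tuple, and all degrees $3\le r\le n^{1/5}$.

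## 1 Introduction

Most graph neural networks (GNNs) learn by passing messages along edges. A message-passing neural network (MPNN) is at most as expressive as the 1-dimensional Weisfeiler-Lehman test (1-WL) [2, 3], so it gives one and the same embedding to all featureless $n$-node $r$-regular graphs. Subgraph GNNs escape this limit by running an MPNN once for each choice of root. Kong et al. [1] showed that for almost all pairs of sparse regular graphs, one root is enough.

Their deduction is short because it quotes a lemma of Zhang and Li [4], which holds the difficulty. The argument behind that lemma goes back to Li et al. [5] and Bollobás [6]. It reveals the graph outward from the root, proves that the distance layers grow quickly, and shows that the edges leaving each large layer are unlikely to follow a prescribed pattern.

Is this exploration needed? Consider the two cubic graphs on six nodes. With one node marked, 1-WL ends with color classes of sizes $1,3,2$ on $K_{3,3}$ and $1,2,1,2$ on the prism. The final colorings tell the graphs apart, and we need not know how they were reached.

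We therefore work only with the final coloring and count the graphs that admit one like it. The count uses an entropy idea of Backhausz and Szegedy [7], who treated a fixed number of colors. Our contribution is an explicit bound that holds for any number of colors, and the observation that one marked node makes this bound small.

## 2 Preliminaries

Graphs are simple and have node set $\{1,\dots,n\}$. Throughout, $rn$ is even, $3\le r\le n^{1/5}$, and $n$ exceeds a sufficiently large absolute constant. Logarithms are natural.

For a node tuple $\boldsymbol v=(v_1,\dots,v_k)$, the marked graph $G(\boldsymbol v)$ has $k$ extra node features, the $j$-th of which singles out $v_j$. We write $G(v)$ when $k=1$. An MPNN $g_p$ and a pooling function $R^{(G)}$ give the embedding
$$f(G,\boldsymbol v)=R^{(G)}\big(g_p(G(\boldsymbol v))\big),$$
which is called $f_r$ in [1].

**1-WL expressivity.** The 1-WL test starts with the node features as colors. In each round, it replaces the color of a node by the pair consisting of that color and the multiset of its neighbors' colors. It distinguishes two graphs if their color multisets differ in some round. As usual, the assumption that $g_p$ has 1-WL expressivity and $R^{(G)}$ is injective means that marked graphs distinguished by 1-WL receive different embeddings. Such networks exist [2].

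**Equitable colorings.** A coloring is *equitable with profile* $(n_i,d_{ij})$ if exactly $n_i\ge1$ nodes have color $i$ and each of them has exactly $d_{ij}$ neighbors of color $j$. In an $r$-regular graph,
$$\sum_j d_{ij}=r,\qquad n_id_{ij}=n_jd_{ji},\qquad \sum_{j:\,d_{ij}>0}n_j\le\min\{n,rn_i\}.\tag{1}$$
The last inequality holds because every node it counts is adjacent to a node of color $i$. When 1-WL stops splitting classes, its coloring is equitable. We call this the *stable coloring*.

**The configuration model.** Give each node $r$ labeled half-edges, and choose one of the $(rn-1)!!$ pairings of all half-edges uniformly. Conditioned on being simple, the resulting graph is a uniform $r$-regular graph. For $r=o(\sqrt n)$, McKay and Wormald [8] proved that it is simple with probability
$$\exp\Big(\frac{1-r^2}{4}-\frac{r^3}{12n}+O\Big(\frac{r^2}{n}\Big)\Big).$$
We only use that this is at least $e^{-r^2}$ in our range. Thus, for a uniform $r$-regular graph $G$ and any set $\mathcal A$ of graphs,
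$$\Pr[G\in\mathcal A]\le e^{r^2}\Pr[\text{a uniform pairing gives a graph in }\mathcal A].\tag{2}$$

## 3 Motivation

MAG-GNN searches for a few informative markings instead of trying all of them. The following theorem guarantees that there is something to find.

**Theorem 1** (Kong et al. [1])**.** *Let $G_1,G_2$ be independent uniform $n$-node $r$-regular graphs, where $3\le r<\sqrt{2\log n}$. Suppose that $g_p$ has 1-WL expressivity and $R^{(G)}$ is injective. With probability $1-o(1)$, some node (or tuple) $\boldsymbol v$ of $G_1$ satisfies $f(G_1,\boldsymbol v)\ne f(G_2,\boldsymbol w)$ for every node (or tuple of the same order) $\boldsymbol w$ of $G_2$.*

Fix $G_1$ and a node $v$. If any marking of $G_2$ gives the same embedding, then $G_2$ has an equitable coloring with the profile of the stable coloring of $G_1(v)$. This is a single property of the unmarked graph $G_2$. It therefore suffices to count the graphs that realize a given profile.

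## 4 Profile counting

The count gives the following bound (proof in Appendix A.1).

**Lemma 1.** *Fix the profile $(n_i,d_{ij})$ of an equitable coloring of some $n$-node $r$-regular graph. A uniform $n$-node $r$-regular graph has an equitable coloring with this profile with probability at most*
$$e^{r^2+1}\,n\prod_i\Big(en_i\min\{1,rn_i/n\}^{n_i}\Big)^{r/2-1}.\tag{3}$$

**Small classes:** A class much smaller than $n/r$ contributes a factor that is exponentially small in its size. There are only $O(r)$ other classes, and each contributes at most $en$ inside the parentheses. The bound is thus tiny as soon as small classes contain many nodes.

**The marked node:** The marked node is a class of size one, and by (1), adjacent classes differ in size by a factor of at most $r$. Class sizes therefore cannot jump from one to order $n/r$. Small classes must contain many nodes, unless the marked node lies in a tiny component.

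These two observations give a stronger form of Theorem 1 (proof in Appendix A.2).

**Theorem 2.** *Let $G_1,G_2$ be independent uniform $n$-node $r$-regular graphs, where $3\le r\le n^{1/5}$. With probability $1-o(1)$, 1-WL distinguishes $G_1(\boldsymbol v)$ from $G_2(\boldsymbol w)$ for all $k\ge1$ and all $k$-tuples $\boldsymbol v,\boldsymbol w$.*

## 5 Related work

**Distinguishing random regular graphs.** Two lines of work are closest to Theorem 1. (1) **Distance layers.** Bollobás [6] proved that the nodes of almost every $r$-regular graph are determined by their distance sequences. Li et al. [5], Zhang and Li [4], and Feng et al. [9] adapted his method to distance encodings, nested GNNs, and $K$-hop GNNs. This is the simplest earlier route to Theorem 1 that we know. (2) **Complete refinement.** Isaev et al. [10] proved that, with high probability, 1-WL refines every nontrivial coloring of a random $r$-regular graph into singletons when $r_0\le r\le n/2$, for a large constant $r_0$. Their proof uses expansion, switchings, and anti-concentration, and does not cover small degrees.

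**Entropy and colorings.** Counting colored pairings is a standard technique. Backhausz and Szegedy [7, Section 4] used an entropy inequality obtained in this way to show that random regular graphs do not even approximately cover a fixed nontrivial weighted graph. We take from them the idea of exploiting that the color of a node's last neighbor is determined by the other colors in its star. Related counts appear in work on singularity of adjacency matrices by Huang [11], Mészáros [12], and Lei [13]. In particular, for a fixed alphabet, the proof of [13, Lemma 3.1] has the same exponent as our calculation: $r/2-1$ times the mutual information between the colors at the two ends of an edge. A stable coloring may have $n$ colors, so we cannot discard a polynomial factor for each pair of colors. The multinomial inequality in step (c) of Appendix A.1 avoids these factors.

## 6 Comparison with the earlier proof

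Table 1 compares the two arguments, including the work inside the lemma quoted in [1].

*Table 1: Ingredients of the two proofs.*

| | Distance layers [1, 4, 5, 6] | Profile counting |
|---|---|---|
| Probability of a simple pairing | needed | needed |
| Structure of a random graph | near-maximal growth of successive layers | no component with at most $\sqrt n$ nodes |
| Main estimate | conditional anti-concentration in each layer | one product of three counts |
| Link to the network | simulation of search and subgraph extraction | stable colorings are equitable |

**Limitations.** Theorem 1 places no bound on the depth of the network, and our proof lets 1-WL run until it stabilizes, for which $2n$ rounds suffice. The layer method also shows that $O(\log n)$ rounds are enough. We do not recover that additional fact.

## 7 Conclusions

One marked node separates random regular graphs because it forces many nodes into small color classes, and few graphs realize any given profile of that kind. This proves the theorem of Kong et al. without exploring either graph, for all markings at once and for a wider range of degrees.

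# Appendix

## A Proof of theorems

### A.1 Proof of Lemma 1

We use two weak forms of Stirling's formula: $m!\le em(m/e)^m$ for $m\ge1$, and $(m-1)!!\ge(m/e)^{m/2}$ for even $m\ge2$. Both follow by comparing a sum of logarithms with $\int\log x\,dx$.

*Proof.* Put $p_{ij}=d_{ij}/r$ and $h_i=-\sum_jp_{ij}\log p_{ij}$. For a given $i$, sums and products over $j$ run over the colors with $d_{ij}>0$. Every pairing whose graph realizes the profile arises from three choices.

**(a) Color the nodes.** There are $n!/\prod_in_i!$ ways.

**(b) Write on each half-edge the color it will lead to.** At a node of color $i$, we choose a word of length $r$ with $d_{ij}$ copies of each letter $j$. In a uniformly random such word, every letter has entropy $h_i$, and the last letter is determined by the others. By subadditivity, the word has entropy at most $(r-1)h_i$. Hence there are at most $e^{(r-1)h_i}$ choices at this node.

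**(c) Pair the half-edges accordingly.** Between two colors $i\ne j$ there are $(n_id_{ij})!=(n_jd_{ji})!$ ways. Within color $i$ there are $(n_id_{ii}-1)!!\le\sqrt{(n_id_{ii})!}$ ways, where $(-1)!!=1$. The multinomial theorem gives $(md)!\le(m!)^d\,d^{md}$, and $\prod_jd_{ij}^{d_{ij}}=(re^{-h_i})^r$. So the number of ways is at most
$$\prod_i\prod_j\sqrt{(n_id_{ij})!}\ \le\ \prod_i\big(n_i!\,r^{n_i}e^{-n_ih_i}\big)^{r/2}.$$

Multiply the three counts and divide by the number of all pairings. By the Stirling bounds, the fraction of pairings that realize the profile is at most
$$\frac{n!\,r^{rn/2}}{(rn-1)!!}\prod_i\big(n_i!\,e^{n_ih_i}\big)^{r/2-1}
\ \le\ en\prod_i\Big(en_i\Big(\frac{n_ie^{h_i}}{n}\Big)^{n_i}\Big)^{r/2-1}.\tag{4}$$

By (1), we have $\sum_in_ip_{ij}=n_j$. Using this identity, then Jensen's inequality, and then the last part of (1), we get
$$\sum_in_i\log\frac{n_ie^{h_i}}{n}
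=\sum_in_i\sum_jp_{ij}\log\frac{n_j}{np_{ij}}
\le\sum_in_i\log\sum_{j:\,d_{ij}>0}\frac{n_j}{n}
\le\sum_in_i\log\min\Big\{1,\frac{rn_i}{n}\Big\}.$$
Substituting this into (4) and applying (2) gives (3). ∎

### A.2 Proof of Theorems 1 and 2

Theorem 2 implies Theorem 1, because $\sqrt{2\log n}\le n^{1/5}$ for large $n$ and $f$ separates whatever 1-WL distinguishes. Erasing features can only merge 1-WL colors, so it suffices to prove Theorem 2 for a single marked node and no other features.

*Proof.* **Tiny components.** In a uniform pairing, a given set of $a$ nodes has no outgoing edge with probability at most $(a/n)^{ra/2}$. Indeed, if we pair its half-edges one at a time, each of $ra/2$ successive partners must lie in the set, and each does so with conditional probability at most $a/n$. Every component of a simple $r$-regular graph has more than $r$ nodes. Using (2), $\binom na\le(en/a)^a$, and $r/2-1\ge r/6$, the probability that $G_1$ has a component with at most $\sqrt n$ nodes is at most
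$$e^{r^2}\sum_{r<a\le\sqrt n}\binom na\Big(\frac an\Big)^{ra/2}
\le e^{r^2}\sum_{a>r}\big(en^{-r/12}\big)^a
\le\big(e^2n^{-1/12}\big)^{r^2}=o(1).$$
Fix a graph $G_1$ with no such component, and a node $v$. By independence, $G_2$ is still uniform.

**From 1-WL to a profile.** Let $(n_i,d_{ij})$ be the profile of the stable coloring of $G_1(v)$. Suppose that 1-WL fails to distinguish $G_1(v)$ from $G_2(w)$ for some $w$. Then the stable coloring of their disjoint union is equitable and uses each color equally often in the two graphs. On $G_1$, its classes are those of the stable coloring of $G_1(v)$. Hence $G_2$ has an equitable coloring with the fixed profile $(n_i,d_{ij})$, and the probability that such a $w$ exists is at most (3).

**Evaluating the bound.** Call class $i$ *small* if $n_i\le n/(8r)$, and *large* otherwise. The class $\{v\}$ is small. We claim that small classes contain at least $\sqrt n$ nodes in total. This is clear if the component of $v$ meets no large class. Otherwise, a path from $v$ to a large class contains an edge from a small class $i$ to a large class $j$, and (1) gives
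$$n_i\ge n_j/r>n/(8r^2)\ge\sqrt n.$$

Inside the parentheses of (3), a small class contributes at most $en_i8^{-n_i}\le(e/8)^{n_i}\le e^{-n_i}$. There are fewer than $8r$ large classes, and each contributes at most $en$. Thus (3) is at most
$$e^{r^2+1}\,n\,\Big((en)^{8r}e^{-\sqrt n}\Big)^{r/2-1}\le e^{-\sqrt n/3},$$
because $r^2$ and $r\log n$ are $o(\sqrt n)$, while $r/2-1\ge1/2$. A union bound over the $n$ choices of $v$ completes the proof. ∎
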